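# EXACT RATES FOR MINIMUM DISTANCE REGRESSION-TYPE ESTIMATES UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth function indexing a known family of conditional densities is estimated from strongly mixing observations. The minimax $L_1$-risk for the function and its derivatives is determined up to constant factors, for regular and nonregular families, and for summable and nonsummable mixing coefficients. It is governed by an explicit information number that combines the mixing coefficients with the distribution of the likelihood ratio, and it is attained by a minimum distance estimate. In particular, the rate obtained by Roussas and Yatracos under summable φ-mixing holds under summable α-mixing. This condition is sharp for regular families, while nonregular families can allow faster rates.

*Key words and phrases:* Grothendieck's theorem, minimax rate, minimum distance estimation, nonparametric regression, nonregular models, strong mixing.

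## 1. Introduction

Consider a strictly stationary sequence of pairs $Z_i=(X_i,Y_i)$, with $X_i$ in $\mathcal X=[0,1]^d$ and $Y_i$ real. For instance, $X_i$ may consist of $d$ consecutive values of a time series, and $Y_i$ may be a later value. Given $X_i=x$, the response has probability density function (p.d.f.) $f(\cdot\mid x,\theta(x))$, where $f$ is known and $\theta$ is an unknown function of smoothness $q$. The number $\theta(x)$ may be a mean, a quantile, an endpoint of the support, or some other parameter. The problem is to estimate $\theta$ and its derivatives in the $L_1$-norm.

Suppose that the $L_1$-distance between $f(\cdot\mid x,s)$ and $f(\cdot\mid x,s')$ is of the order of $|s-s'|$. For independent responses, Yatracos (1989a, 1992) constructed minimum distance estimates with rate $n^{-q/(2q+d)}$. Roussas and Yatracos (1996) obtained this rate, in probability, under φ-mixing with summable coefficients, and raised the corresponding question for α-mixing. Their result leaves a second question. Its assumptions admit nonregular families, such as the uniform and the shifted exponential, for which independent observations allow faster rates (Hall and Van Keilegom (2009), Jirak et al. (2014)). One would like to know how much of this gain survives dependence.

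For independent observations, rates of convergence are described by the Hellinger distance; see Le Cam (1973), Birgé (1983) and, for regression in exponential families, Baraud and Chen (2020). Lecestre (2023) carried Hellinger risk bounds over to dependent data by subsampling, under an information coefficient stronger than α. Viennet (1997) and Dedecker and Merlevède (2017) bounded the risk of linear density estimates under β-type conditions, and Rio (2017) did so under α-mixing. Entropy bounds are given by Deb and Mukherjee (2024) for β- and ρ-mixing, including nonsummable coefficients, and by Dedecker et al. (2026) for geometric α-mixing. Lovas and Tukora (2026) study median-of-means regression estimates under α-mixing. We know of no earlier result that determines the minimax rate in terms of both the family and the mixing coefficients.

Theorem 3.1 below is such a result. Under a refinement of the $L_1$-condition, which holds for every log-concave location family, the minimax risk over all sequences with $\alpha(k)\le a_k$ has the order of the solution of

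$$n\,\varepsilon^{d/q}\,I(\varepsilon;a)\asymp 1 ,$$

where $I$ is the series (2.7). No logarithmic factor separates the upper and lower bounds. Under the $L_1$-condition alone, one estimate, constructed without knowledge of the mixing coefficients, has risk $O(n^{-q/(2q+d)})$ whenever $\sum\alpha(k)<\infty$.

The shifted exponential family illustrates the general formula. Its minimax rate is $n^{-q/(q+d)}$ under the φ-mixing condition of Roussas and Yatracos, and $(\log n/n)^{q/(q+d)}$ under geometric α-mixing. Under $\alpha(k)\le (k+1)^{-b}$ it is $n^{-1/(1+1/b+d/q)}$. The formula also shows that two families with the same rate under independence may have different rates under the same mixing condition.

Section 2 contains the definitions, the assumptions and four lemmas. Section 3 describes the estimate and establishes the theorem and two corollaries. The lemmas are proved in the Appendix. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ means that the ratio of the two sides lies between two such constants.

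## 2. Definitions, assumptions, and preliminary results

**Definition 2.1.** For two σ-fields, let $\alpha(\mathcal A,\mathcal A')$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over $A\in\mathcal A$, $A'\in\mathcal A'$. The coefficient $\alpha(k)$ is the supremum over $j$ of this quantity for the σ-fields generated by $(Z_i)_{i\le j}$ and $(Z_i)_{i\ge j+k}$. The coefficients $\beta(k)$ and $\rho(k)$ are defined in the same way, from the total variation distance to independence and from the maximal correlation, respectively.

One has $\alpha(k)\le\beta(k)\le\varphi(k)$ and $\rho(k)\le2\varphi(k)^{1/2}$, where $\varphi(k)$ is the φ-mixing coefficient (Bradley (2005)).

A sequence $a$ with $1=a_0\ge a_1\ge\dots\ge0$ is called *admissible* if there is an integer $r_0\ge2$ such that $a_{r_0k}\le a_k/2$ for all $k\ge1$. Examples are $(k+1)^{-b}$ and $e^{-bk}$ for any $b>0$, and $a^0=(1,0,0,\dots)$, which corresponds to independence. For $0<u\le1$ and integers $K\ge1$, set

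$$W(u)=\#\{k\ge0:\ a_k\ge u\},\qquad W_K=\min(W,K).$$

Then

$$\int_0^vW_K=\sum_{k<K}\min(v,a_k),\qquad 0\le v\le 1. \tag{2.1}$$

With $\gamma=1/\log_2r_0\le1$, admissibility gives, for integers $r,k\ge1$,

$$a_{rk}\le2r^{-\gamma}a_k,\qquad W(u/2)\le r_0W(u). \tag{2.2}$$

For a random variable (r.v.) $\xi$, write $Q_\xi(u)=\inf\{z\ge0:P(|\xi|>z)\le u\}$. Integrals in $u$ without limits are over $(0,1)$. Dependence enters the upper bounds only through the following inequality, whose right-hand side does not involve the number $m$ of functions.

**Lemma 2.1.** *Let $\{Z_i\}$ be stationary with $\alpha(k)\le a_k$, where $a$ is admissible. Let $g_1,\dots,g_m$ be measurable functions with disjoint supports, and suppose that $G=\sum_j|g_j|\le B$. Then, for all integers $n,K\ge1$ and all $z>0$,*

$$\sum_{j=1}^mP\left(\Big|\frac1n\sum_{i=1}^ng_j(Z_i)-Eg_j(Z_1)\Big|\ge z\right)\le C\left\{\frac1{nz^2}\int W_KQ_{G(Z_1)}^2+\frac{Ba_K}{z}\right\}, \tag{2.3}$$

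*where $C$ depends only on $r_0$. If instead $\sum_j\rho(2^j)<\infty$, then (2.3) holds with $a=a^0$ and a constant depending only on this sum.*

**Definition 2.2.** Let $q,L>0$ and $p=\lceil q\rceil-1$. The set $\Theta$ consists of the functions $\theta:\mathcal X\to[0,1]$ whose partial derivatives of order $p$ satisfy a Hölder condition with exponent $q-p$ and constant $L$.

Any bounded range reduces to $[0,1]$ by an affine change of parameter. We write $\|\cdot\|$ for the $L_1$-norm on $\mathcal X$ and $\|\cdot\|_S$ for the sup-norm on $S$. For a multi-index $\nu$ of order $[\nu]$, the corresponding derivative is $\theta^{(\nu)}$.

Let $P_{x,s}$ be the distribution with p.d.f. $f(\cdot\mid x,s)$. The function $f$ and the kernel $P_{x,s}$ are taken to be jointly measurable. Given $x,s,s'$, put

$$R=\frac{P_{x,s}+P_{x,s'}}2,\qquad \Delta=\frac{f(\cdot\mid x,s)-f(\cdot\mid x,s')}{f(\cdot\mid x,s)+f(\cdot\mid x,s')},\qquad T_{x,s,s'}(u)=\int_0^uQ_\Delta ,$$

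where $0/0=0$ and $Q_\Delta$ is computed under $R$. Thus $P_{x,s}=(1+\Delta)R$ and $P_{x,s'}=(1-\Delta)R$. The number $T(1)$ is the total variation distance between the two distributions, and $T(u)$ is the largest part of it that can be carried by $R$-mass $u$. For all sets $A$ and $z\ge0$,

$$uQ_\Delta(u)\le T(u)\le u,\qquad \int_A|\Delta|\,dR\le T(R(A)),\qquad T(u)\le zu+\int_{|\Delta|>z}|\Delta|\,dR. \tag{2.4}$$

**Definition 2.3.** A *profile* is a nonnegative function $\tau(\varepsilon,u)$, $0<\varepsilon\le1$, $u\ge0$, with the following properties. It is concave and nondecreasing in $u$, it is at most $u$, and it equals $\varepsilon$ for $u\ge1$. Moreover,

$$\tau(\lambda\varepsilon,u)\le\lambda\tau(\varepsilon,u)\le\tau(\lambda\varepsilon,\lambda u),\qquad1\le\lambda\le1/\varepsilon. \tag{2.5}$$

By concavity and (2.5), $\tau$ is nondecreasing in $\varepsilon$. We put $\tau(0,u)=0$.

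**ASSUMPTIONS.** Here $0<C_1\le1\le C_2$ and $0<C_3\le1$.

(A1) (i) The sequence $\{Z_i\}$ is stationary, and the distribution of $Y_1$ given $X_1=x$ is $P_{x,\theta(x)}$ for some $\theta\in\Theta$.

(ii) $\alpha(k)\le a_k$ for all $k\ge1$, where $a$ is admissible.

(A2) $C_1|s-s'|\le T_{x,s,s'}(1)\le C_2|s-s'|$ for all $x\in\mathcal X$ and $s,s'\in[0,1]$.

(A2\*) There is a profile $\tau$ such that, for all $x,s,s'$ and $0<u\le1$,

$$C_1\tau(|s-s'|,u)\le T_{x,s,s'}(u)\le C_2\tau(|s-s'|,u). \tag{2.6}$$

(A3) $P(X_1\in S)\ge C_3\operatorname{vol}(S)$ for all Borel sets $S\subset\mathcal X$.

*Remark 2.1.* Assumption (A2) is that of Roussas and Yatracos (1996), and it is the case $u=1$ of (A2\*). Their design condition implies (A3). Indeed, taking expectations in it gives $P(|X_1-x|<r)\ge cr^d$ for all $x$, along a sequence $r\to0$. Integration over $x$ in a closed set, followed by $r\to0$, then yields (A3). Nothing is assumed here about the responses conditionally on the whole design.

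The next lemma supplies many families satisfying (A2\*).

**Lemma 2.2.** *Let $f(y\mid x,s)=f_0(y-s)$, where $f_0$ is a log-concave p.d.f. with distribution function $F$. Put $f_1=f_0\circ F^{-1}$ and*

$$\sigma(u)=\frac{f_1(u/2)+f_1(1-u/2)}{2f_1(1/2)}\quad(0<u\le1),\qquad \sigma(u)=1\quad(u>1).$$

*Then (A2\*) holds with $\tau(\varepsilon,u)=\min\{u,\varepsilon\sigma(u)\}$.*

**Definition 2.4.** Fix $\varepsilon\in(0,1]$, and let $t$ range over $\mathcal T=\{\varepsilon,\varepsilon/2,\varepsilon/4,\dots\}$. Let $u_t\in[t,1]$ be the least $u$ with $\tau(\varepsilon,u)=t$. The *information at distance $\varepsilon$* is

$$I(\varepsilon;a)=\sum_{t\in\mathcal T}\frac{t^2}{V_t},\qquad V_t=\sum_{k\ge 0:\ a_k\ge t}\min(u_t,a_k). \tag{2.7}$$

When only (A2) is assumed, its place is taken by

$$I_0(\varepsilon;a)=\varepsilon^2\Big/\sum_{k\ge0:\ a_k\ge\varepsilon}a_k .$$

For $\lambda\ge1$, let $a^\lambda_k=\min(1,\lambda a_k)$. The counting function of $a^\lambda$ is $W(u/\lambda)$, which again satisfies the second inequality in (2.2). The next two lemmas require only that inequality, together with $1=a_0\ge a_k\downarrow0$. They therefore apply to every $a^\lambda$, with the same constants.

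**Lemma 2.3.** (i) *$I(\varepsilon;a)\le2\varepsilon/W(\varepsilon)$. For $J=I$ or $J=I_0$, and $1\le\lambda\le1/\varepsilon$,*

$$J(\lambda\varepsilon;a)\ge J(\lambda\varepsilon;a^\lambda)\ge\lambda J(\varepsilon;a). \tag{2.8}$$

(ii) *There is a nonincreasing function $\delta:(0,\infty)\to[0,1]$, vanishing beyond 1, such that*

$$D(u):=\int_0^u\delta\ge\tfrac12\tau(\varepsilon,u)\quad(u\ge0),\qquad\int\delta^2/W\le I(\varepsilon;a). \tag{2.9}$$

**Lemma 2.4.** *Assume (A2\*) and put $J=I(\varepsilon;a)$, or assume (A2) and put $J=I_0(\varepsilon;a)$. There are constants $\eta\in(0,1]$, $c$, $C$, depending only on $C_1,C_2,r_0$, for which the following holds. For each $\varepsilon\in(0,1]$ there exist jointly measurable statistics*

$$\chi_{s,s'}(x,y)=-\chi_{s',s}(x,y),\qquad\varepsilon\le|s-s'|\le14\varepsilon,$$

*an integer $K$ with $a_K<1$, a number $B$ and a function $\bar g$, such that*

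$$|\chi_{s,s'}|\le B,\qquad Ba_K\le CJ,\qquad\int W_K\bar g^2\le CJ. \tag{2.10}$$

*Moreover, if $Y$ has distribution $P_{x,s''}$ with $|s''-s|\le\eta\varepsilon$, then*

$$E\chi_{s,s'}(x,Y)\ge cJ,\qquad P(|\chi_{s,s'}(x,Y)|>\bar g(u))\le u\quad(0<u<1). \tag{2.11}$$

*In the case of (A2), one may take $\eta=C_1/(4C_2)$, and $\chi_{s,s'}$ is $\operatorname{sign}\Delta-\int\operatorname{sign}\Delta\,dR$ times a positive number depending only on $\varepsilon$ and $a$.*

## 3. Formulation and proof of main results

For large $n$, define

$$\varepsilon_n=\min\{\varepsilon\in\{1,\tfrac12,\tfrac14,\dots\}:\ n\varepsilon^{d/q}I(\varepsilon;a)\ge1\}, \tag{3.1}$$

and define $\varepsilon_n^0$ in the same way from $I_0$. Both sequences tend to 0. Since $I\le2\varepsilon$ and $I_0\le\varepsilon^2$, we have $\varepsilon_n\ge1/(2n)$ and $\varepsilon_n^0\ge n^{-1/2}$.

The estimate is obtained by applying a minimum distance rule on smaller and smaller cubes. Testing over local nets is due to Le Cam (1973) and Birgé (1983), and a successive refinement of the present kind is used by Neykov (2023). The criterion is a local version of that of Yatracos (1989a), in the antisymmetric form of Baraud (2021).

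Put $e_l=2^{-l}$ and $h_l=2^{-\lceil l/q\rceil}$. Let $\mathcal S_l$ be the partition of $\mathcal X$ into $m_l=h_l^{-d}\le2^de_l^{-d/q}$ cubes of side $h_l$. These partitions are nested. For $S\in\mathcal S_l$, let $\Theta_{l,S}$ be a maximal subset of $\Theta$ whose mutual $\|\cdot\|_S$-distances exceed $\eta e_l$. This set is finite. Two of its elements $\vartheta,\vartheta'$ are called *rivals* if

$$2e_l<\|\vartheta-\vartheta'\|_S\le14e_l .$$

Let $x_S$ be the lowest corner of $S$. For rivals, the function $x\mapsto(\vartheta-\vartheta')(x_S+h_lx)/e_l$ is bounded by 14 on $\mathcal X$. Since $h_l^q\le e_l$, its derivatives of order $p$ have Hölder constant at most $2L$. The set of all functions with these two properties is totally bounded in the sup-norm (Kolmogorov and Tikhomirov (1961)), and hence equicontinuous. There are therefore integers $M_0,M_1$, independent of $l$ and $S$, such that:

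(a) each element of $\Theta_{l,S}$ has at most $M_1$ rivals;

(b) for each unordered pair of rivals there is a subcube $S(\vartheta,\vartheta')\subset S$, of side $h_l/M_0$, on which $|\vartheta-\vartheta'|\ge e_l$.

Under (A2\*), use the levels $l\ge1$ with $e_l\ge\varepsilon_n$. Let $\chi^{(l)}$ be the statistics of Lemma 2.4 for the distance $e_l$ and the inflated sequence $a^{\lambda}$, where $\lambda=e_l/\varepsilon_n$. The inflation will make the errors committed at the coarse levels summable. Under (A2) alone, use the levels $1\le l\le\lceil\log_2n\rceil$ and $\chi^{(l)}=\operatorname{sign}\Delta-\int\operatorname{sign}\Delta\,dR$. In both cases, set

$$g_{\vartheta,\vartheta'}(x,y)=\mathbf 1_{S(\vartheta,\vartheta')}(x)\,\chi^{(l)}_{\vartheta(x),\vartheta'(x)}(x,y),$$

$$\mathcal D_{l,S}(\vartheta)=\max\Big\{0,\ \max_{\vartheta'\text{ rival of }\vartheta}\ \frac1n\sum_{i=1}^ng_{\vartheta',\vartheta}(Z_i)\Big\}. \tag{3.2}$$

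Start from $\hat\theta_{0,\mathcal X}\equiv1/2$. If $S\in\mathcal S_l$ lies in $S'\in\mathcal S_{l-1}$, let $\hat\theta_{l,S}$ minimize $\mathcal D_{l,S}$ over the nonempty set

$$\{\vartheta\in\Theta_{l,S}:\ \|\vartheta-\hat\theta_{l-1,S'}\|_S\le7e_l\}. \tag{3.3}$$

Let $\tilde\theta_n$ equal $\hat\theta_{l,S}$ on each cube $S$ of the last level. Finally, let $\hat\theta_n$ be the element nearest to $\tilde\theta_n$, in $L_1$, of a fixed finite $n^{-1}$-dense subset of $\Theta$. All ties are broken by a fixed ordering.

Let $\mathcal P(a)$ be the class of processes satisfying (A1) and (A3), for the given family $f$. The minimax risk is

$$\mathcal R_n^{(\nu)}(a)=\inf_{\check\theta}\sup_{\mathcal P(a)}E\|\check\theta-\theta^{(\nu)}\|,$$

where the infimum is over all estimates based on $Z_1,\dots,Z_n$.

**THEOREM 3.1.** *Let $a$ be admissible and $0\le[\nu]\le p$. The following hold for all sufficiently large $n$, with constants depending only on $q,d,L,C_1,C_2,C_3,r_0$.*

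(i) *Under (A2\*),*

$$c\,\varepsilon_n^{1-[\nu]/q}\ \le\ \mathcal R_n^{(\nu)}(a)\ \le\ \sup_{\mathcal P(a)}E\|\hat\theta_n^{(\nu)}-\theta^{(\nu)}\|\ \le\ C\,\varepsilon_n^{1-[\nu]/q}.$$

*The lower bound requires only the right-hand inequality in (2.6). It remains true for the smaller class in which $\beta(k)\le a_k$ and $X_1$ is uniform.*

(ii) *Under (A2) alone, the upper bound holds with $\varepsilon_n^0$ in place of $\varepsilon_n$, and the estimate does not depend on $a$.*

**COROLLARY 3.1.** *Assume (A1)(i), (A2) and (A3).*

(i) *If $\sum_k\alpha(k)<\infty$, then the estimate of Theorem 3.1(ii) satisfies*

$$E\|\hat\theta_n^{(\nu)}-\theta^{(\nu)}\|=O\big(n^{-(q-[\nu])/(2q+d)}\big).$$

(ii) *Suppose the family is regular, in the sense that $\int|\Delta|^3dR\le C|s-s'|^3$ for all $x,s,s'$. Then $\mathcal R_n^{(0)}(a)\asymp\varepsilon_n^0$ for every admissible $a$. In particular, $\mathcal R_n^{(0)}(a)=O(n^{-q/(2q+d)})$ if and only if $\sum_ka_k<\infty$.*

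(iii) *Suppose that (A2\*) holds and $\sum_j\rho(2^j)<\infty$, as is the case under summable φ-mixing. Then the estimate constructed for $a=a^0$ attains the minimax rate that the family has under independence.*

Since $|\Delta|$ is at most half the absolute log-likelihood ratio, the regularity condition holds for natural exponential families on compact subintervals of the interior of the parameter set.

**COROLLARY 3.2.** *Let $f(y\mid x,s)=f_0(y-s)$, where $f_0$ is the gamma p.d.f. with shape $\kappa\ge1$. A uniform $f_0$ behaves as the case $\kappa=1$. Then*

$$\mathcal R_n^{(\nu)}(a)\asymp n_*^{-(q-[\nu])/(\kappa_*q+d)},$$

*where $\kappa_*$ and $n_*$ are as follows.*

| $a_k$ | $\kappa_*$ | $n_*$ |
|---|---|---|
| $a^0$ (independence) | $\min(\kappa,2)$ | $n\log n$ if $\kappa=2$; otherwise $n$ |
| $e^{-bk}$ | $\min(\kappa,2)$ | $n/\log n$ if $\kappa<2$; $n\log\log n$ if $\kappa=2$; $n$ if $\kappa>2$ |
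| $(k+1)^{-b}$, $b>1$ | $\min\{\kappa(1+1/b),2\}$ | $n\log n$ if $\kappa(1+1/b)=2$; otherwise $n$ |
| $(k+1)^{-1}$ | $2$ | $n$ if $\kappa=1$; $n/\log n$ if $\kappa>1$ |
| $(k+1)^{-b}$, $0<b<1$ | $1+1/b$ | $n$ |

The first row belongs to the classical theory and is included for comparison. Throughout, $q$ and $L$ are known, and the estimate of Theorem 3.1(i) also uses $\tau$ and the bound $a$. Admissibility excludes coefficients that decay more slowly than every power of $k$.

**PROOF OF THEOREM 3.1.** *The upper bounds.* We treat (i) and (ii) together. In case (i), let $J=I$. In case (ii), let $J=I_0$ and read $\varepsilon_n^0$ for $\varepsilon_n$. Multiplying all the statistics of one level by a positive number does not change the estimate. Thus, in both cases, we may suppose that whenever $e_l\ge\varepsilon_n$ the statistics are those of Lemma 2.4 for $e_l$ and $a^\lambda$, with $\lambda=e_l/\varepsilon_n$.

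Fix a process in $\mathcal P(a)$. For each pair $(l,S)$, choose a nonrandom $\theta^*=\theta^*_{l,S}\in\Theta_{l,S}$ with $\|\theta^*-\theta\|_S\le\eta e_l$. Say that $(l,S)$ *fails* if $\sum_ig_{\theta^*,\vartheta}(Z_i)\le0$ for some rival $\vartheta$ of $\theta^*$.

Suppose that $\|\hat\theta_{l-1,S'}-\theta\|_{S'}\le3e_{l-1}$ and that $(l,S)$ does not fail. Then $\theta^*$ belongs to (3.3) and $\mathcal D_{l,S}(\theta^*)=0$, while $\mathcal D_{l,S}$ is positive at each rival of $\theta^*$. Hence $\hat\theta_{l,S}$ is not a rival of $\theta^*$. As it lies within $14e_l$ of $\theta^*$, it lies within $2e_l$, and so

$$\|\hat\theta_{l,S}-\theta\|_S\le3e_l .$$

This bound holds trivially at level 0.

Follow the cubes containing a point $x$ through the levels with $e_l\ge\varepsilon_n$. By (3.3), step $j$ changes the value at $x$ by at most $7e_j$. If the first failure occurs at level $l$, then $|\tilde\theta_n(x)-\theta(x)|\le6e_l+14e_l$. If there is no failure, the error is at most $3\varepsilon_n+7\varepsilon_n$. Consequently,

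$$E\|\tilde\theta_n-\theta\|\le10\varepsilon_n+20\sum_{l\ge1:\ e_l\ge\varepsilon_n}e_lF_l,\qquad F_l=\frac1{m_l}\sum_{S\in\mathcal S_l}P\{(l,S)\text{ fails}\}. \tag{3.4}$$

Fix such a level, and put $J_l=J(e_l;a^\lambda)$. By (2.8) and (3.1),

$$\frac{m_l}{nJ_l}\le\frac{2^d(\lambda\varepsilon_n)^{-d/q}}{n\lambda J(\varepsilon_n;a)}\le2^d\lambda^{-1-d/q}. \tag{3.5}$$

For $j\le M_1$, let $g_S=g_{\theta^*,\vartheta}$, where $\vartheta$ is the $j$-th rival of $\theta^*_{l,S}$. Cubes with fewer than $j$ rivals are omitted. The functions $g_S$ have disjoint supports. By (2.11), (A3) and (b),

$$Eg_S(Z_1)\ge z:=cJ_l/m_l .$$

Conditioning on $X_1$ in (2.11) shows that $G=\sum_S|g_S|$ satisfies $Q_{G(Z_1)}\le\bar g$.

Let $K$ and $B$ be as in Lemma 2.4 for $a^\lambda$. Apply Lemma 2.1 with the original sequence $a$ and the integer $rK$, where $r=\lceil\lambda^{d/(2q)}\rceil$. Since $W_{rK}(u)\le r\min\{W(u/\lambda),K\}$, relation (2.10) gives $\int W_{rK}\bar g^2\le CrJ_l$. Since $a_K^\lambda<1$, we have $a_K=a_K^\lambda/\lambda$, and so $Ba_{rK}\le Cr^{-\gamma}J_l/\lambda$ by (2.2) and (2.10). Summing over $j$ and using (3.5), we obtain

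$$F_l\le C\Big\{\frac{rm_l}{nJ_l}+\frac{r^{-\gamma}}\lambda\Big\}\le C\lambda^{-1-\gamma d/(2q)} .$$

In (3.4), $e_l=\lambda\varepsilon_n$ and $\lambda$ runs through powers of 2. It follows that $E\|\tilde\theta_n-\theta\|\le C\varepsilon_n$. The same holds for $\hat\theta_n$, because $\|\hat\theta_n-\theta\|\le2\|\tilde\theta_n-\theta\|+1/n$.

For the derivatives we use the interpolation argument of Yatracos (1989b). Let $1/h$ be an integer. On each cube of side $h$, replace $\hat\theta_n-\theta$ by its Taylor polynomial of degree $p$, and use the equivalence of norms on such polynomials. This gives

$$\|\hat\theta_n^{(\nu)}-\theta^{(\nu)}\|\le C\big(h^{q-[\nu]}+h^{-[\nu]}\|\hat\theta_n-\theta\|\big).$$

The choice $h\asymp\varepsilon_n^{1/q}$ proves the upper bounds.

*The lower bound.* We use Assouad's method, with processes that repeat an observation for a random time. Processes of this type were used to show the sharpness of mixing conditions by Doukhan et al. (1994). Here the repetition times are coupled to the likelihood ratio, so that the informative observations are the ones repeated.

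*Step 1: the hypotheses.* Let $\varepsilon=\varepsilon_n/(2\lambda)$, where $\lambda\ge1$ is now a large constant, and write $I=I(\varepsilon;a)$. The minimality in (3.1), together with (2.8), gives

$$n\varepsilon^{d/q}I\le1/\lambda. \tag{3.6}$$

Take $n$ so large that $8C_2\varepsilon\le1$. Put $h=1/\lfloor\varepsilon^{-1/q}\rfloor$, and divide $\mathcal X$ into $m=h^{-d}$ cubes $S_j$ with lowest corners $x_j$. Fix a nonzero, infinitely differentiable $\vartheta_0\in\Theta$ with compact support in the interior of $\mathcal X$, and extend it by zero. For $\omega\in\{-1,1\}^m$, the function

$$\theta_\omega(x)=\frac12+\frac\varepsilon2\sum_j\omega_j\vartheta_0\Big(\frac{x-x_j}h\Big)$$

belongs to $\Theta$, because $\varepsilon\le h^q$.

For $x\in S_j$, form $R$ and $\Delta$ from the values $s,s'$ that $\theta_\omega(x)$ takes for $\omega_j=1$ and $\omega_j=-1$. These values differ by at most $\varepsilon$. Write $\Delta_j(x,y)$ for the resulting function $\Delta$. Let $R_j$ be the law of $(X,Y)$ when $X$ is uniform on $S_j$ and $Y$ has conditional law $R$. We need a stationary process with one-dimensional law

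$$\frac1m\sum_j(1+\omega_j\Delta_j)R_j. \tag{3.7}$$

*Step 2: the time structure.* Let $w_k=a_{k-1}-a_k$, $k\ge1$. This is the law of $W(U)$ for $U$ uniform on $(0,1)$. Put $\pi_k=w_k/(2k)$ for $k\ge2$, and $\pi_1=1-\sum_{k\ge2}\pi_k\ge3/4$. Let $(N_i,\xi_i)$, $i\in\mathbb Z$, be independent and identically distributed pairs, with $P(N_i=k)=\pi_k$ and with marks $\xi_i\in\mathcal X\times\mathbb R$ to be specified. Then

$$E(N_0-k)_+\le a_k/2,\qquad k\ge1. \tag{3.8}$$

Define a stationary process by

$$Z_i=\xi_{\iota(i)},\qquad\iota(i)=\min\{i'\le i:\ i'+N_{i'}>i\}.$$

The minimum exists almost surely, by (3.8) and the Borel–Cantelli lemma.

The past $(Z_i)_{i\le0}$ depends only on the pairs with nonpositive index. Replace these pairs by independent copies. This changes $(Z_i)_{i\ge k}$ only if, in one of the two versions, $i'+N_{i'}>k$ for some $i'\le0$. That event has probability at most $2E(N_0-k)_+\le a_k$. Hence $\beta(k)\le a_k$.

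Let $w_k'=P(N_{\iota(0)}=k)$. By (3.8), $\prod_{i\ge1}P(N_0\le i)\ge1-E(N_0-1)\ge1/2$. Therefore

$$w_k'=\pi_k\sum_{i=0}^{k-1}\prod_{i'>i}P(N_0\le i')\ge\frac{k\pi_k}2\ge\frac{w_k}4,\qquad k\ge1. \tag{3.9}$$

*Step 3: a dominating variable.* Take $\delta$ and $D$ from (2.9). Put $M=16C_2$ and $\bar D(u)=\min\{u,MD(u)\}$ on $[0,1]$. This function is concave and nondecreasing, and its derivative $\bar\delta$ takes values in $[0,1]$. We claim that

$$\int\bar\delta^2/W\le CI. \tag{3.10}$$

Let $v$ be the largest $u\in[0,1]$ with $MD(u)\ge u$. Then $\bar\delta=1$ on $(0,v)$ and $\bar\delta=M\delta$ on $(v,1)$. If $v>0$, then $\int_{v/(2M)}^v\delta\ge v/(2M)$, since $\delta\le1$. By the Cauchy–Schwarz inequality, (2.9) and (2.2),

$$\Big(\frac v{2M}\Big)^2\le I\,v\,W\Big(\frac v{2M}\Big)\le CI\,v\,W(v).$$

Thus $\int_0^v1/W\le v/W(v)\le CI$, and (3.10) follows.

Define a pair $(N^*,\zeta)$ as follows. With probability $1/4$, let $N^*=W(U)$ and $\zeta=\pm\bar\delta(U)$, with an independent fair sign. Otherwise, let $\zeta=0$, and draw $N^*$ so that its overall law is $(w_k')$. This is possible by (3.9). Then

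$$|\zeta|\le1,\qquad E(\zeta\mid N^*)=0,\qquad E(\zeta^2/N^*)\le CI. \tag{3.11}$$

Fix $x\in S_j$ and $z\ge0$, and put $u=R(|\Delta|>z)$ and $u'=\min(8u,1)$. We have $T(u)\le\min\{u,C_2\tau(\varepsilon,u)\}$ and $8C_2\varepsilon\le1$. Hence $8T(u)\le\min\{u',8C_2\tau(\varepsilon,u')\}\le\bar D(u')$, and

$$\int(|\Delta|-z)_+dR\le T(u)-zu\le\frac{\bar D(u')-zu'}8\le\frac18\int(\bar\delta-z)_+=E(\zeta-z)_+ .$$

Averaging over $x$ gives $\int(\pm\Delta_j-z)_+dR_j\le E(\zeta-z)_+$ for $z\ge0$. Since $\Delta_j$ has mean zero and $\zeta$ is symmetric, it follows that $\int(\Delta_j-z)_+dR_j\le E(\zeta-z)_+$ for every real $z$.

By the theorem of Strassen (1965), two integrable r.v.'s with equal means that are ordered in this way can be coupled so that the first is the conditional expectation of the second given the first. Draw $Z$ from $R_j$. Draw $\zeta$ given $\Delta_j(Z)$ according to this coupling, and then draw $N^*$ from its conditional law given $\zeta$. The resulting triple satisfies $E(\zeta\mid Z)=\Delta_j(Z)$.

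*Step 4: the marks.* For $w'_k>0$, use this triple to define

$$\Pi_{j,k}^{\pm}(A)=E[(1\pm\zeta)\mathbf 1_A(Z)\mid N^*=k].$$

By (3.11) these are probability measures, and $\sum_kw_k'\Pi^\pm_{j,k}=(1\pm\Delta_j)R_j$. Given $N_i=k$, let $\xi_i$ have law $\Pi_{\omega,k}=m^{-1}\sum_j\Pi_{j,k}^{\omega_j}$. Then $Z_i$ has law (3.7). The process therefore belongs to $\mathcal P(a)$, with parameter $\theta_\omega$ and uniform design.

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and let $\omega,\omega'$ differ in coordinate $j$ only. The distance $H$ does not increase under measurable maps, and $(\sqrt{1+\zeta}-\sqrt{1-\zeta})^2\le2\zeta^2$. Hence

$$H^2(\Pi_{\omega,k},\Pi_{\omega',k})\le\frac2mE(\zeta^2\mid N^*=k)\le\frac2m .$$

Condition on all the $N_i$, whose law does not depend on $\omega$. The sample is then a function of the independent marks with $1\le i\le n$ and of those with $i\le0$ and $i+N_i>1$. By (3.8), the expected number of marks of the second kind is at most $1/2$. Since $H^2$ is subadditive over products and $\pi_k\le2w_k'/k$, the two laws of the sample satisfy

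$$H^2\le\frac{4n}mE(\zeta^2/N^*)+\frac1m\le\frac C\lambda+\frac1m ,$$

by (3.6) and (3.11). For a suitable constant $\lambda$ and large $n$, this is at most $1/4$. The total variation distance is then at most $1/2$.

For any estimate, its two $L_1(S_j)$-errors with respect to $\theta_\omega^{(\nu)}$ and $\theta_{\omega'}^{(\nu)}$ add up to at least $\varepsilon h^{d-[\nu]}\|\vartheta_0^{(\nu)}\|$. Their expectations under the respective laws therefore add up to at least half of this. Summing over $j$ and averaging over $\omega$, we obtain

$$\mathcal R_n^{(\nu)}(a)\ge\tfrac14\varepsilon h^{-[\nu]}\|\vartheta_0^{(\nu)}\|\ge c\,\varepsilon_n^{1-[\nu]/q}.$$

Here $\|\vartheta_0^{(\nu)}\|>0$, because $\vartheta_0$ is nonzero and has compact support. □

**PROOF OF COROLLARY 3.1.** (i) For $k\ge1$, put $\tilde a_k=\sup_{j\ge k}(j/k)^{1/2}\alpha(j)$. This sequence is nonincreasing, dominates $\alpha(k)$, and satisfies $\tilde a_{rk}\le r^{-1/2}\tilde a_k$. Also,

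$$\sum_k\tilde a_k\le\sum_{i\ge0}2^i\sum_{j\ge i}2^{(j+1-i)/2}\alpha(2^j)\le C\sum_{j\ge0}2^j\alpha(2^j)<\infty .$$

Thus $a_k=\min(1,\tilde a_k)$ is summable, and it is admissible with any $r_0\ge4\max(1,\tilde a_1)^2$. For this sequence $I_0(\varepsilon;a)\asymp\varepsilon^2$, and Theorem 3.1(ii) applies.

(ii) By Hölder's inequality, $T(u)\le C|s-s'|u^{2/3}$. The right-hand inequality in (2.6) therefore holds for the profile $\min(u,\varepsilon u^{2/3},\varepsilon)$. For this profile, $u_t\ge(t/\varepsilon)^{3/2}$ and $V_t\ge u_t\sum_{a_k\ge\varepsilon}a_k$. Hence

$$I\le I_0\sum_t(t/\varepsilon)^{1/2}\le4I_0 .$$

By (2.8), $\varepsilon_n^0\le4\varepsilon_n$. The lower bound of Theorem 3.1(i) thus matches the upper bound of Theorem 3.1(ii). If $\sum a_k<\infty$, then $\varepsilon_n^0\asymp n^{-q/(2q+d)}$. Otherwise, $n(\varepsilon_n^0)^{2+d/q}\ge\sum_{a_k\ge\varepsilon_n^0}a_k\to\infty$.

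(iii) The proof of the upper bound used the mixing assumption only through (2.3). By the last assertion of Lemma 2.1, that inequality holds with $a=a^0$. □

**PROOF OF COROLLARY 3.2.** For the gamma p.d.f., $f_1(v)\asymp v^{1-1/\kappa}$ and $f_1(1-v)\le Cv$ for $v\le1/2$. By Lemma 2.2, (A2\*) holds with $\tau=\min(u,\varepsilon u^{1-1/\kappa},\varepsilon)$. A uniform p.d.f. has $\sigma\equiv1$, which gives this profile with $\kappa=1$.

For $t\le\varepsilon^\kappa$ we have $u_t=t$. If $\kappa>1$, the remaining terms have $t=\varepsilon u_t^{1-1/\kappa}$, and $u_t$ runs through a geometric progression from order $\varepsilon^\kappa$ up to 1. In the five rows of the table, $V_t$ has the respective orders

$$u_t,\qquad u_t\log(e/u_t),\qquad u_t^{1-1/b},\qquad\log(eu_t/t),\qquad t^{1-1/b}.$$

In the third row, the terms with $t\le\varepsilon^\kappa$ contribute the order $\varepsilon^{\kappa(1+1/b)}$ to (2.7). The others contribute $\varepsilon^2\sum u_t^{1+1/b-2/\kappa}$. Hence $I\asymp\varepsilon^{\kappa_*}$, with an additional factor $\log(1/\varepsilon)$ when $\kappa(1+1/b)=2$. The first row is the same calculation with $1/b=0$.

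In the second row, the two contributions are $\varepsilon^\kappa/\log(1/\varepsilon)$ and $\varepsilon^2\sum u_t^{1-2/\kappa}/\log(e/u_t)$. Their sum has order $\varepsilon^\kappa/\log(1/\varepsilon)$, $\varepsilon^2\log\log(1/\varepsilon)$ or $\varepsilon^2$, according as $\kappa<2$, $\kappa=2$ or $\kappa>2$.

In the last two rows, the series has the order of its term $t=\varepsilon$. Solving (3.1) in each case gives the table. □

*Remark 3.1.* The rate under independence does not determine the rate under mixing. On the circle $\mathbb R/4\mathbb Z$, let $f(y\mid x,s)$ be proportional to $1+|y-s|^{1/4}$, where $|\cdot|$ is the circular distance. For $s'=s+\varepsilon$, we have $|\Delta|\le C\varepsilon\max(\varepsilon,|y-s|)^{-3/4}$, and the reverse bound holds on the arc $(s-1,s)$ with another constant. Thus (A2\*) holds with $\tau=\min(\varepsilon^{1/4}u,\varepsilon u^{1/4},\varepsilon)$.

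Under independence, $I\asymp\varepsilon^{3/2}$, as for the gamma family with $\kappa=3/2$. For $a_k=(k+1)^{-b}$ with $b>3$, the terms with $u_t\asymp\varepsilon$ dominate (2.7), and $I\asymp\varepsilon^{3/2+1/b}$. The gamma family has instead $I\asymp\varepsilon^{3/2+3/(2b)}$.

## Appendix

The four lemmas of Section 2 are proved here. The proof of Lemma 2.1 rests on the fact that a small α-coefficient forces a small maximal correlation outside events of small probability. Grothendieck's theorem has been used in a similar way to trim adjacency matrices by Alon et al. (2010) and Le et al. (2017).

**Lemma A.1.** *Let $\mathcal A,\mathcal A'$ be finite σ-fields with $\alpha(\mathcal A,\mathcal A')\le\alpha$, and let $\rho>0$. There are events $A\in\mathcal A$ and $A'\in\mathcal A'$, each of probability at least $1-8\alpha/\rho$, such that*

$$|\operatorname{Cov}(\xi\mathbf 1_A,\xi'\mathbf 1_{A'})|\le\rho\,(E\xi^2)^{1/2}(E\xi'^2)^{1/2}$$

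*for all $\mathcal A$-measurable $\xi$ and $\mathcal A'$-measurable $\xi'$.*

**PROOF.** We use the factorization form of Grothendieck's theorem (see Pisier (2012)). Let $\Phi$ be a real bilinear form on the functions on two finite sets, with norm $\|\Phi\|$ relative to the sup-norms. Then there are probability measures $\mu,\mu'$ on these sets such that

$$|\Phi(\xi,\xi')|\le2\|\Phi\|\,\|\xi\|_{L_2(\mu)}\|\xi'\|_{L_2(\mu')}.$$

Apply this to the covariance, as a form on functions of the atoms. Its norm is at most $4\alpha$. Let $A$ be the union of the atoms on which $8\alpha\mu\le\rho P$, and define $A'$ likewise. Then $P(A^c)\le8\alpha/\rho$ and $8\alpha\|\xi\mathbf 1_A\|^2_{L_2(\mu)}\le\rho E\xi^2$. The same holds for $A'$, and the result follows. □

**PROOF OF LEMMA 2.1.** Round each $g_j$ towards zero to a multiple of $z/4$. This does not increase $G$, and it changes each centered average by at most $z/2$. We may therefore assume that the $g_j$ take finitely many values. Put $v=\int W_KQ_{G(Z_1)}^2$, a weighted integral of the type used by Doukhan et al. (1994). Let $\Gamma_i\in\mathbb R^m$ have coordinates $g_j(Z_i)-Eg_j(Z_1)$, and let $|\cdot|_1,|\cdot|_2$ be the usual norms on $\mathbb R^m$.

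It is enough to find a random vector $\Sigma$ such that

$$E|\Sigma|_2^2\le Cnv,\qquad E\Big|\sum_{i\le n}\Gamma_i-\Sigma\Big|_1\le CnBa_K. \tag{A.1}$$

Chebyshev's and Markov's inequalities, applied to each coordinate, then give (2.3).

The inequality of Rio (1993) states that $|\operatorname{Cov}(\xi,\xi')|\le2\int_0^{2\alpha}Q_\xi Q_{\xi'}$, where $\alpha$ is the coefficient between $\sigma(\xi)$ and $\sigma(\xi')$. The right-hand side is at most $4\int_0^{\alpha}Q_\xi Q_{\xi'}$. As in Rio (2017, Chapter 1), apply it to $\sum_j\pm g_j$, whose absolute value is $G$, and average over the signs. By (2.1), any sum $\xi$ of $k\le K$ consecutive vectors $\Gamma_i$ satisfies

$$E|\xi|_2^2\le8kv,\qquad|\xi|_1\le2kB. \tag{A.2}$$

This proves (A.1) when $n\le K$.

For $n>K$, form consecutive blocks of length $K$, the last possibly shorter. Treat the odd and the even blocks separately. The block sums $\xi_1,\xi_2,\dots$ of one parity have mixing coefficient at most $a_{rK}$ at lag $r$.

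Consider any $2^l$ consecutive ones among these sums, some of which may be replaced by zero. We claim that there is a centered vector $\Sigma$, which is a function of them, such that

$$E|\Sigma|_2^2\le x_l^2\,2^l\,8Kv,\qquad|\Sigma|_1\le y_l\,2^l\,2KB,\qquad E\Big|\sum\xi_i-\Sigma\Big|_1\le z_l\,2^l\,2KBa_K, \tag{A.3}$$

where $x_l,y_l,z_l$ are bounded in terms of $r_0$. The proof adapts the halving argument for ρ-mixing sequences (Ibragimov (1975), Peligrad (1982)).

For $l=0$, take $x_0=y_0=1$ and $z_0=0$. Given $2^{l+1}$ vectors, put $r=\lceil2^{l/4}\rceil$ and $\rho_l=2^{-l\gamma/8}$. Replace the first $r-1$ vectors of the second half by zero, and call their sum $\Lambda$. Let $U,U'$ be the vectors that the induction hypothesis gives for the two halves. The coefficient between $\sigma(U)$ and $\sigma(U')$ is at most $a_{rK}\le2\rho_l^2a_K$. Lemma A.1, with $\rho=\rho_l$, provides events $A,A'$ whose complements have probability at most $16\rho_la_K$. Set

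$$\tilde U=U\mathbf 1_A-E(U\mathbf 1_A),\qquad\tilde U'=U'\mathbf 1_{A'}-E(U'\mathbf 1_{A'}),\qquad\Sigma=\tilde U+\tilde U'+\Lambda .$$

Lemma A.1, applied to each coordinate, and the Cauchy–Schwarz inequality give

$$E|\tilde U+\tilde U'|_2^2\le(1+\rho_l)\,x_l^2\,2^{l+1}\,8Kv .$$

Since $U$ is centered, $E(U\mathbf 1_A)=-E(U\mathbf 1_{A^c})$. Therefore

$$|\tilde U|_1\le|U|_1+E|U\mathbf 1_{A^c}|_1,\qquad E|U-\tilde U|_1\le2E|U\mathbf 1_{A^c}|_1,$$

and $E|U\mathbf 1_{A^c}|_1\le16\rho_la_K\,y_l2^l\,2KB$. The same holds for $U'$. Bound $\Lambda$ by (A.2) and the triangle inequality. Then (A.3) holds at level $l+1$ with

$$x_{l+1}=(1+\rho_l)^{1/2}x_l+2^{-l/4},\qquad y_{l+1}=(1+16\rho_l)y_l+2^{-3l/4},\qquad z_{l+1}=z_l+32\rho_ly_l .$$

These sequences are bounded because $\sum\rho_l<\infty$, and the claim is proved. Padding each parity class with zeros to a length $2^l\le4n/K$ yields (A.1).

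For the last assertion, carry out the same induction on the $\Gamma_i$ themselves. Take $A$ and $A'$ to be the whole space, and $\rho_l=\rho(\lceil2^{l/4}\rceil)$, which is summable. Then $\Sigma$ is the full sum, and $E|\Sigma|_2^2\le CnEG^2(Z_1)$. □

**PROOF OF LEMMA 2.2.** The function $f_1$ is concave, since its derivative is $(\log f_0)'\circ F^{-1}$ almost everywhere. Thus $f_1(u/2)+f_1(1-u/2)$ is concave on $(0,2)$ and symmetric about 1. It follows that $\sigma$ is concave and nondecreasing, and that $\tau$ is a profile.

By translation and symmetry, let $s=0$ and $s'=\varepsilon$. Log-concavity makes $\Delta$ nonincreasing outside an $R$-null set. Hence $T(u)$ is at most the sum of the values of $|\int\Delta\,dR|$ over a left and a right half-line, each of $R$-mass at most $u$. For such a left half-line $(-\infty,y]$ we have $F(y)\le2u$, and the integral is

$$\tfrac12\{F(y)-F(y-\varepsilon)\}\le\tfrac\varepsilon2\sup_{0<v<\min(2u,1)}f_1(v)\le C\varepsilon\sigma(4u)\le4C\varepsilon\sigma(u).$$

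The right half-line is treated in the same way. Together with $T(u)\le u$, this gives the upper bound.

For the lower bound, take $y=F^{-1}(u/2)$, so that $R(-\infty,y]\le u$. Either $F(y-\varepsilon)\le u/4$, or, by concavity, $f_0\ge f_1(u/2)/2$ on $[y-\varepsilon,y]$. Thus

$$2T(u)\ge F(y)-F(y-\varepsilon)\ge\min\{u/4,\ \varepsilon f_1(u/2)/2\}.$$

The right tail gives the same bound with $f_1(1-u/2)$. The two bounds together give $T(u)\ge c\,\tau(\varepsilon,u)$. □

**PROOF OF LEMMA 2.3.** By (2.1),

$$V_t=\int_0^{u_t}\min\{W(u),W(t)\}\,du,\qquad\text{and hence}\qquad tW(t)\le V_t\le u_tW(t). \tag{A.4}$$

(i) It follows that $I\le\sum_tt/W(t)\le2\varepsilon/W(\varepsilon)$. The first inequality in (2.8) holds because $a^\lambda\ge a$. For the second, note that $a_k^\lambda\ge\lambda t$ if and only if $a_k\ge t$, and that $\tau(\lambda\varepsilon,\lambda u_t)\ge\lambda t$ by (2.5). So the denominator of the term indexed by $\lambda t$ in $I(\lambda\varepsilon;a^\lambda)$ is at most $\lambda V_t$, while its numerator is $\lambda^2t^2$. The argument for $I_0$ is the same.

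(ii) Put

$$\delta_t(u)=\frac t{V_t}\min\{W(u),W(t)\}\quad(0<u\le u_t),\qquad\delta_t(u)=0\quad(u>u_t).$$

By (A.4), $\delta_t$ is nonincreasing, $\delta_t\le1$, $\int\delta_t=t$ and $\int\delta_t^2/W\le t^2/V_t$. Let $\delta=\sup_t\delta_t$. Then $\int\delta^2/W\le I$. Given $u>0$, choose $t\in\mathcal T$ with $t\le\tau(\varepsilon,u)<2t$. Then $u_t\le u$, and so $D(u)\ge t\ge\tau(\varepsilon,u)/2$. □

**PROOF OF LEMMA 2.4.** In both cases we take $\chi_{s,s'}=\psi-\int\psi\,dR$, where $\psi$ is an odd function of $\Delta$. This gives antisymmetry and measurability. Also,

$$\int\chi_{s,s'}\,dP_{x,s''}=\int\psi\Delta\,dR+\int\psi\,d(P_{x,s''}-P_{x,s}). \tag{A.5}$$

Under (A2), let $K=W(\varepsilon)$, $V=\sum_{k<K}a_k$, $\psi=(\varepsilon/V)\operatorname{sign}\Delta$ and $B=\bar g=2\varepsilon/V$. The first term in (A.5) is at least $C_1I_0$, and the second is at most $2C_2\eta I_0$ in absolute value. Since $a_K<\varepsilon$ and $\int W_K=V$, all the assertions follow with $\eta=C_1/(4C_2)$.

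Now assume (A2\*). Write $I=I(\varepsilon;a)$, $\tau(u)=\tau(\varepsilon,u)$ and $c_t=t/V_t$, so that $I=\sum_tc_tt$.

*Step 1: the statistic.* Let $t_*$ be the smallest $t\in\mathcal T$ with $t/W(t)\ge I/4$. It exists by Lemma 2.3(i). Put $K=W(t_*)$, so that $a_K<t_*$. Minimality gives $t_*/W(t_*/2)<I/2$. Together with (2.2) and (A.4), this yields

$$\frac I4\le\frac{t_*}K\le\frac{r_0I}2,\qquad\sum_{t<t_*}c_tt\le\frac I2. \tag{A.6}$$

Define

$$A_t=\Big\{|\Delta|>\frac{C_1t}{2u_t}\Big\},\qquad\psi=\operatorname{sign}\Delta\cdot\max_{t\ge t_*}c_t\mathbf 1_{A_t},\qquad g(u)=\max_{t\ge t_*}c_t\mathbf 1\{u\le u_t\}.$$

Then $|\psi|\le B_0:=I/t_*$.

By (2.4) and (2.6), $\int_{A_t}|\Delta|\,dR\ge T(u_t)-C_1t/2\ge C_1t/2$. For $z>0$, the set $\{|\psi|>z\}$ contains $A_t$ for each $t\ge t_*$ with $c_t>z$. The largest of these $t$ is at least half their sum. Integrating over $z$ and using (A.6), we find

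$$\int\psi\Delta\,dR\ge\frac{C_1}4\sum_{t\ge t_*}c_tt\ge\frac{C_1I}8. \tag{A.7}$$

Next, $W(t')\le4t'/I$ for all $t'\ge t_*$ in $\mathcal T$, and $t^2/I\le V_t$. Thus, for $t\ge t_*$,

$$\int_0^{u_t}W_K\le V_t+\sum_{k:\ t_*\le a_k<t}a_k\le V_t+\sum_{t_*\le t'<t}2t'W(t')\le V_t+\frac{8t^2}{3I}\le4V_t .$$

Consequently,

$$\int W_Kg^2\le4\sum_tc_t^2V_t=4I. \tag{A.8}$$

*Step 2: the distribution of $\psi$ under $R$.* Let $M=56C_2/C_1$. We show that

$$R\{|\psi|>Mg(u/M)\}\le u,\qquad0<u<1. \tag{A.9}$$

By (2.4), (2.5) and (2.6), outside a set of $R$-mass at most $u$ we have $|\Delta|\le Q_\Delta(u)\le14C_2\tau(u)/u$. If such a point lies in $A_t$ with $t\ge t_*$, then $t/u_t<M\tau(u)/(2u)$. It suffices to deduce that $c_t\le Mg(u/M)$.

This is clear if $u\le u_t$. Otherwise, choose $t'\ge t$ in $\mathcal T$ with $t'\le\tau(u)<2t'$. Then $u_t\le u_{t'}\le u$, and by concavity

$$\frac{t'}{u_{t'}}\le\frac t{u_t}<\frac{Mt'}u\le\frac{Mt'}{u_{t'}} .$$

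In particular, $u/M<u_{t'}$. By (A.4) and the monotonicity of $W$, $V_{t'}/u_{t'}\le V_t/u_t$. Hence $c_t\le Mc_{t'}\le Mg(u/M)$, which proves (A.9).

*Step 3: the distribution of $\psi$ under $P_{x,s''}$.* Let $R',\Delta',T'$ refer to the pair $(s'',s)$, and put $v=R'(|\Delta'|>1/2)$. We claim that $v\le64C_2^2t_*$.

Suppose that $v>0$, and choose $t\in\mathcal T$ with $t\le\tau(v)<2t$. Since $v/2\le T'(v)\le C_2\tau(v)$, we have $u_t\le v\le4C_2t$. This settles the case $t<t_*$. If $t\ge t_*$, then (A.4) gives $I\ge t^2/V_t\ge t/(4C_2K)$. By (A.6), $t\le16C_2t_*$, and the claim follows.

On the set $\{|\Delta'|\le1/2\}$ we have $P_{x,s''}\le3P_{x,s}\le6R$. Hence both $P_{x,s''}(A)$ and $R'(A)$ are at most $6R(A)+2v$, for every set $A$. Put

$$g_1(u)=B_0\mathbf 1\{u\le256C_2^2t_*\}+Mg\Big(\frac u{12M}\Big).$$

By (A.9), the event $\{|\psi|>g_1(u)\}$ has probability at most $u$ under each of $P_{x,s''}$, $R'$ and $R$. Since $W_K$ is nonincreasing, a change of variable together with (A.6) and (A.8) gives

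$$\int W_Kg_1^2\le C(t_*KB_0^2+I)\le CI. \tag{A.10}$$

Take $B=2B_0$ and $\bar g=g_1+\int g_1$. Then $|\chi_{s,s'}|\le B$ and $Ba_K\le2I$. The tail bound in (2.11) holds because $|\int\psi\,dR|\le\int g_1$. As $W_K$ and $g_1^2$ are both nonincreasing,

$$\Big(\int g_1\Big)^2\int W_K\le\int g_1^2\int W_K\le\int W_Kg_1^2 .$$

Thus (2.10) follows from (A.10).

*Step 4: the second term in (A.5).* By (2.5) and (2.9),

$$T'(u)\le C_2\tau(\eta\varepsilon,u)\le C_2\eta\,\tau(u/\eta)\le2C_2\int_0^u\delta(w/\eta)\,dw .$$

Use the rearrangement inequality $E|\xi\xi'|\le\int Q_\xi Q_{\xi'}$ under $R'$. Then write the nonincreasing function $g_1$ as a mixture of indicators of intervals $(0,u)$, and apply the preceding bound to each of them. This gives

$$\Big|\int\psi\,d(P_{x,s''}-P_{x,s})\Big|\le2\int g_1Q_{\Delta'}\le4C_2\int g_1(u)\,\delta(u/\eta)\,du. \tag{A.11}$$

Now $W_K$ is nonincreasing, equals $K$ on $(0,t_*]$, and equals $W$ on $[t_*,1]$. By (2.9) and (A.6),

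$$\int\frac{\delta^2(u/\eta)}{W_K(u)}\,du\le\eta\int\frac{\delta^2}{W_K}\le\eta\Big(\frac{t_*}K+I\Big)\le C\eta I .$$

By the Cauchy–Schwarz inequality and (A.10), the right-hand side of (A.11) is at most $C\eta^{1/2}I$, where $C$ does not depend on $\eta$. Choose $\eta$ so that this is at most $C_1I/16$. Relations (A.5) and (A.7) then give the first inequality in (2.11). □

## References

Alon, N., Coja-Oghlan, A., Hàn, H., Kang, M., Rödl, V. and Schacht, M. (2010). Quasi-randomness and algorithmic regularity for graphs with general degree distributions, *SIAM J. Comput.*, **39**, 2336–2362.

Baraud, Y. (2021). Tests and estimation strategies associated to some loss functions, *Probab. Theory Related Fields*, **180**, 799–846.

Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families, arXiv:2011.01657.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation, *Z. Wahrsch. Verw. Gebiete*, **65**, 181–237.

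Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions, *Probab. Surv.*, **2**, 107–144.

Deb, N. and Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach, arXiv:2401.08978.

Dedecker, J. and Merlevède, F. (2017). Density estimation for $\tilde\beta$-dependent sequences, *Electron. J. Stat.*, **11**, 981–1021.

Dedecker, J., Kroll, M., Merlevède, F. and Wendler, M. (2026). The empirical process of strongly mixing data, arXiv:2612.26461.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes, *Ann. Inst. H. Poincaré Probab. Statist.*, **30**, 63–82.

Hall, P. and Van Keilegom, I. (2009). Nonparametric "regression" when errors are positioned at end-points, *Bernoulli*, **15**, 614–633.

Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables, *Theory Probab. Appl.*, **20**, 135–141.

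Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors, *Ann. Statist.*, **42**, 1970–2002.

Kolmogorov, A. N. and Tikhomirov, V. M. (1961). ε-entropy and ε-capacity of sets in function spaces, *Amer. Math. Soc. Transl.*, **17**, 277–364.

Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs, *Random Structures Algorithms*, **51**, 538–561.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions, *Ann. Statist.*, **1**, 38–53.

Lecestre, A. (2023). Robust estimation for ergodic Markovian processes, arXiv:2307.03666.

Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for α-mixing sequences via median-of-means, arXiv:2610.15974.

Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints, *IEEE Trans. Inform. Theory*, **69**, 1244–1260.

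Peligrad, M. (1982). Invariance principles for mixing sequences of random variables, *Ann. Probab.*, **10**, 968–981.

Pisier, G. (2012). Grothendieck's theorem, past and present, *Bull. Amer. Math. Soc.*, **49**, 237–323.

Rio, E. (1993). Covariance inequalities for strongly mixing processes, *Ann. Inst. H. Poincaré Probab. Statist.*, **29**, 587–597.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*, Springer, Berlin.

Roussas, G. G. and Yatracos, Y. G. (1996). Minimum distance regression-type estimates with rates under weak dependence, *Ann. Inst. Statist. Math.*, **48**, 267–281.

Strassen, V. (1965). The existence of probability measures with given marginals, *Ann. Math. Statist.*, **36**, 423–439.

Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation, *Probab. Theory Related Fields*, **107**, 467–492.

Yatracos, Y. G. (1989a). A regression type problem, *Ann. Statist.*, **17**, 1597–1607.

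Yatracos, Y. G. (1989b). On the estimation of the derivatives of a function with the derivatives of an estimate, *J. Multivariate Anal.*, **28**, 172–175.

Yatracos, Y. G. (1992). $L_1$-optimal estimates for a regression type function in $\mathbb R^d$, *J. Multivariate Anal.*, **40**, 213–220.
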